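# Optimal Fair Classification with a Public Record via a Fair Data-Processing Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When the population is known, the most accurate classifier with disparity at most $\delta$ is given by the Neyman–Pearson lemma. A deployed system has to learn the population, and its decisions become public while it does so. We call a learner *publicly fair* if, under every distribution, each decision has disparity at most $\delta$ conditionally on the public record, which contains a fraction $\lambda$ of the earlier decisions.

We find the optimal error of publicly fair learning for every $\delta>0$, every $\lambda\in(0,1]$, and every distribution. It is the least error of a classifier that satisfies a *fair data-processing inequality*. The lower bound holds at every horizon, and a single learner attains it in the limit, without regularity conditions. The result covers demographic parity, equality of opportunity, predictive equality and equalized odds, for any number of groups, with or without the protected attribute at prediction time.

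For demographic parity between two groups, the optimum equals the fair Bayes risk. For equalized odds it can be far larger. If one group has population share $p$, no publicly fair learner improves on the best constant prediction by more than $\delta+\sqrt{p\log 2/(2\lambda)}$, even when the features determine the label.

## 1 Introduction

Learned classifiers decide who receives a loan, an interview or a medical referral, and they can treat protected groups unequally. Criteria such as demographic parity (Calders et al., 2009) and equalized odds (Hardt et al., 2016) bound this disparity. For a known population, the best classifier under such a bound is well understood. Building on Corbett-Davies et al. (2017) and Menon and Williamson (2018), Zeng et al. (2026) derived it from the Neyman–Pearson lemma for linear disparity measures. They also showed that its error $T(\delta)$ is convex in the disparity level $\delta$. Their pre-, in- and post-processing methods take $T(\delta)$ as the target of learning.

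A deployed system does not know the population. It is retrained on the people it classifies, and some of its decisions are disclosed, together with groups and outcomes. The disparity of a randomized classifier is an average over randomness that nobody else observes. For a learner, this randomness includes the training data, and the disclosed decisions carry information about those data. We therefore require the disparity bound to hold *conditionally on what has been disclosed*, and ask whether $T(\delta)$ is still attainable.

**Table 1.** Comparison with earlier guarantees.

| Work | Criteria | Fairness guarantee | Accuracy result |
|---|---|---|---|
| Zeng et al. (2026) | Linear disparity measures | Population known | Exact optimum |
| Li et al. (2023); Hou and Zhang (2024) | Several | May fail with probability $\alpha$ | Excess risk bounds |
| Bechavod et al. (2019) | Equality of opportunity | Every round; may fail with probability $\alpha$ | Regret bounds |
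| Vovk et al. (2005), applied within groups | Demographic parity, using the attribute | Given the record; never fails | Not addressed |
| This work | Four standard criteria, with or without the attribute | Given the record; never fails | Exact optimum |

Most finite-sample results allow the constraint to fail with a small probability (Woodworth et al., 2017; Li et al., 2023; Hou and Zhang, 2024), or enforce it asymptotically (Xue et al., 2022; Zeng et al., 2024). For a fixed problem, the cost of learning then vanishes as the sample grows. Chzhen and Schreuder (2022) obtain exact demographic parity in regression, on average over the training data.

In online learning, Bechavod et al. (2019) enforce fairness in every round with high probability. Blum et al. (2018) prove an impossibility result for equalized odds on adversarial sequences, whereas our data are i.i.d. The closest guarantee to ours comes from online conformal prediction, whose errors are exactly independent over time (Vovk et al., 2005). Applied within groups, it gives demographic parity conditionally on past decisions. To our knowledge, the accuracy attainable under such a conditional guarantee has not been characterized.

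Our contributions are as follows.

1. **The exact frontier.** We determine the optimal error $T_\lambda(\delta)$ of publicly fair learning at every distribution (Theorem 4.1). The definition concerns all learners and all records, but the answer is a convex program over a single classifier.

2. **A separation between fairness criteria.** Disclosure is free for demographic parity with two groups, or when the attribute is available (Proposition 4.3). Under equalized odds, the information that decisions carry about outcomes is limited by the data supplied by the smallest group (Corollary 4.4). This cost does not vanish with more data.

3. **An explicit solution.** We solve the program for equalized odds with noiseless labels (Theorem 4.5). With two equal groups, full disclosure and $\delta=0.05$, the fair Bayes risk is zero, while the optimal error is $9.2\%$. We also find the largest disclosure rate that costs nothing.

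4. **An optimal learner.** We combine a monitored classifier with rare, secret switches to a backup classifier (Section 5). The switches ensure that, for every record, the unfair ways of producing it are much less likely than the fair ones.

The lower bound uses the change-of-measure method from bandit problems (Lai and Robbins, 1985; Garivier et al., 2019). The upper bound uses the method of types (Cover and Thomas, 2006).

**Paper organization.** Section 2 defines the problem, and Section 3 introduces the fair data-processing inequality. Section 4 states the main results. Section 5 constructs the learner, and Section 6 discusses limitations. The proofs are in the appendix.

## 2 Classification with a Protected Attribute and a Public Record

An individual has features $X$, a protected attribute $A$ in a finite set $\mathcal A$ with $|\mathcal A|\ge2$, and a label $Y\in\{0,1\}$. Here $X$ contains everything available at prediction time. In the *blind* setting, $X\in\mathbb R^{d}$. In the *aware* setting, $X\in\mathbb R^{d}\times\mathcal A$, and its last coordinate equals $A$.

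**Notation and Conventions.** We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(z\|v)$ for the relative entropy between Bernoulli laws with means $z$ and $v$. We let $\mathrm{kl}_+(z\|v)$ equal $\mathrm{kl}(z\|v)$ if $v<z$, and zero otherwise. Mutual information is $I$, and logarithms are natural unless marked. The distance between two laws is their total variation distance. All functions are measurable.

### 2.1 Preliminaries

A classifier is a function $f$ with values in $[0,1]$, and it predicts $\widehat Y\sim\mathrm{Bern}(f(X))$. Its risk under the true distribution $P$ is $R(f)=P(\widehat Y\ne Y)$.

A fairness criterion assigns each individual a *cell* $G\in\mathcal G$ and compares certain pairs of cells:

- *Demographic parity:* $G=A$, and all pairs are compared.
- *Equality of opportunity:* $G=(A,Y)$, and cells with $Y=1$ are compared with each other.
- *Predictive equality:* $G=(A,Y)$, and cells with $Y=0$ are compared with each other.
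- *Equalized odds:* $G=(A,Y)$, and cells with the same label are compared.

Let $\mathcal P$ be the set of all distributions of $(X,A,Y)$ that give each cell positive probability. For $Q\in\mathcal P$, let $Q_g$ be the law of $X$ given $G=g$, and let $Q_gf=\int f\,dQ_g$. We write $p_g=P(G=g)$, $p_*=\min_gp_g$ and $p_a=P(A=a)$.

**Definition 2.1 (Disparity).** The disparity of $f$ under $Q$ is $\mathrm{Dis}_Q(f)=\max|Q_gf-Q_{g'}f|$, where the maximum is over compared pairs. We call $f$ *$\delta$-fair under $Q$* if $\mathrm{Dis}_Q(f)\le\delta$. The fair Bayes risk is
$$T(\delta)=\inf\{R(f):\mathrm{Dis}_P(f)\le\delta\}.$$

Each difference $Q_gf-Q_{g'}f$ is a linear disparity measure in the sense of Zeng et al. (2026). In particular, $\mathrm{Dis}_Q$ is convex. It is also at most one, and it vanishes on constants.

### 2.2 Publicly Fair Learners

Individuals $(X_t,A_t,Y_t)$ arrive i.i.d. Fix a *disclosure rate* $\lambda\in(0,1]$. Round $t$ has three steps.

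1. The learner chooses a classifier $h_t$, using all earlier rounds and private randomness.
2. It predicts $\widehat Y_t\sim\mathrm{Bern}(h_t(X_t))$, and then observes $(X_t,A_t,Y_t)$.
3. An independent public coin $W_t\sim\mathrm{Bern}(\lambda)$ is drawn. The entry $O_t$ of the record is $(G_t,\widehat Y_t)$ if $W_t=1$, and blank otherwise.

The learner's error at horizon $n$ is $\overline R_n=n^{-1}\sum_{t\le n}P(\widehat Y_t\ne Y_t)$.

**Definition 2.2 (Public Fairness).** For a record $r$ of length $t-1$ that has positive probability under $Q$, let
$$f_{Q,r}(x)=\mathbb E_Q[h_t(x)\mid (O_1,\dots,O_{t-1})=r].$$
The learner is *publicly $\delta$-fair* if $\mathrm{Dis}_Q(f_{Q,r})\le\delta$ for every $Q\in\mathcal P$ and every such $r$.

The number $Q_gf_{Q,r}$ is the acceptance probability of a member of cell $g$ who arrives after the record $r$. Thus the guarantee also applies to someone who reads the record before deciding whether to apply. Sequential audits by betting test conditional hypotheses of this form (Chugg et al., 2023).

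There is an equivalent description. A *fair oracle* knows $Q$ and uses the record alone to choose, in each round, a classifier that is $\delta$-fair under $Q$. A learner is publicly $\delta$-fair exactly when, under every $Q$, its record has the same law as that of some fair oracle. The oracle simply uses $f_{Q,r}$.

Conditioning on the entire training set would rule out learning. If $P$ has finite support, each data set possible under $P$ is also possible under $(1-\theta)Q+\theta P$, for every $Q$ and every $\theta\in(0,1)$. The fitted classifier would then have to be $\delta$-fair under all distributions.

## 3 Data Processing and Fair Classification

### 3.1 The Data-Processing Inequality

We use the following standard facts (Cover and Thomas, 2006).

**Lemma 3.1 (Relative Entropy).** Applying the same Markov kernel to two laws does not increase their relative entropy. The relative entropy of two joint laws is that of the first marginals plus the expected relative entropy of the conditional laws. Relative entropy is jointly convex, and on finite sets it is jointly lower semicontinuous. It is at least twice the squared total variation distance (Pinsker's inequality).

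For $Q\in\mathcal P$ and classifiers $f,f'$, define
$$D(Q)=\sum_gp_g\,\mathrm{KL}(P_g\|Q_g),\qquad d(Pf\|Qf')=\sum_gp_g\,\mathrm{kl}(P_gf\|Q_gf').$$
Both depend on $Q$ only through the family $(Q_g)$, so we often specify just this family. The first quantity is the evidence against $Q$ in one individual's features. The second is the evidence in one disclosed decision against the hypothesis that $f'$ is being applied under $Q$. Data processing gives $d(Pf\|Qf)\le D(Q)$.

### 3.2 The Fair Data-Processing Inequality

A classifier that is fair under $P$ may be unfair under $Q$. We ask for the same inequality with a classifier that is fair under $Q$.

**Definition 3.2 (Fair Data-Processing Inequality).** Let $\mathcal F_{\delta,\lambda}$ be the set of classifiers $f$ with the following property. For every $Q\in\mathcal P$, there is a classifier $f'$, called a *witness*, such that
$$\mathrm{Dis}_Q(f')\le\delta\qquad\text{and}\qquad\lambda\,d(Pf\|Qf')\le D(Q).\tag{1}$$
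Define
$$T_\lambda(\delta)=\inf\{R(f):f\in\mathcal F_{\delta,\lambda}\}.$$

At $Q=P$, condition (1) says exactly that $f$ is $\delta$-fair under $P$. The other choices of $Q$ add new constraints. If $D(Q)=\infty$, any constant is a witness.

Van Rooyen (2026) studies a different kind of constrained data-processing inequality, which compares optimal constrained risks before and after noise is added.

## 4 Optimal Publicly Fair Learning and Its Pareto Frontier

### 4.1 The Optimal Error

**Theorem 4.1 (Optimal Error of Publicly Fair Learning).** Fix any of the four criteria, either setting, and $\lambda\in(0,1]$.

1. Let $\delta\in[0,1]$. Every publicly $\delta$-fair learner satisfies $\overline R_n\ge T_\lambda(\delta)$, for every $P\in\mathcal P$ and every $n$.
2. Let $\delta\in(0,1]$. There is one publicly $\delta$-fair learner such that $\overline R_n\to T_\lambda(\delta)$ for every $P\in\mathcal P$.

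The theorem holds at each distribution, and not only in the worst case. A learner designed for a particular $P$ cannot do better at $P$ than the learner in part 2, as long as it remains publicly fair.

### 4.2 The Tradeoff between Accuracy, Disparity and Disclosure

**Proposition 4.2 (Tradeoff Function).** The infimum defining $T_\lambda(\delta)$ is attained. As a function of $(\delta,1/\lambda)$, it is jointly convex and non-increasing in each argument. For $\delta>0$,
$$T(\delta)\le T_\lambda(\delta)\le T(\delta)+\delta^{-1}\sqrt{\lambda/p_*}.$$

The fair Pareto frontier of Zeng et al. (2026) is therefore the limit of $T_\lambda$ as the disclosure rate tends to zero. Whether the two agree at a given rate depends on the criterion.

### 4.3 Demographic Parity

**Proposition 4.3 (No Cost of Disclosure).** Consider demographic parity, either in the aware setting, or in the blind setting with two groups. Then $T_\lambda(\delta)=T(\delta)$ for all $P$, $\delta$ and $\lambda$.

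### 4.4 Equalized Odds

If the features of one group are uninformative, equalized odds forces uninformative decisions in every group (Hardt et al., 2016). Under public fairness, this alternative matters even when it is false.

**Corollary 4.4 (The Smallest Group Limits Accuracy).** Consider equalized odds in either setting, and let $I_a=I(X;Y\mid A=a)\le\log2$. For every group $a$,
$$T_\lambda(\delta)\ge\min\{P(Y=0),P(Y=1)\}-\delta-\sqrt{\frac{p_aI_a}{2\lambda}}.$$
Moreover, every $f\in\mathcal F_{0,\lambda}$ satisfies $\lambda\,I(\widehat Y;Y)\le p_aI_a$.

For example, take balanced labels, $\lambda=1$, $\delta=0.05$, and a group that makes up $1\%$ of the population. Every publicly fair learner then has error at least $39\%$, whatever the features and the horizon.

We next compute the frontier in a model where the fair Bayes risk is zero.

**Theorem 4.5 (Noiseless Labels).** Consider equalized odds in the aware setting. Suppose that, under $P$, the label is a function of $X$, and $P(Y=1\mid A=a)=1/2$ for all $a$. For $\delta\in[0,1/2]$, the value $T_\lambda(\delta)$ is the minimum of $1-\sum_ap_az_a$ over $z\in[1/2,1]^{\mathcal A}$ such that $|z_a-z_b|\le\delta$ for all $a,b$, and
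$$p_a\,\mathrm{kl}(z_a\|\tfrac12)+\sum_{b\ne a}p_b\,\mathrm{kl}_+(z_b\|\tfrac12+\delta)\le\frac{p_a\log2}{\lambda}\qquad\text{for all }a.\tag{2}$$
An optimal classifier outputs the true label with probability $z_a$ in group $a$.

Let $p=\min_ap_a$. Setting $z_a=1$ for all $a$ in (2) shows that disclosure is free if and only if
$$\lambda\le\frac{p}{p+(1-p)\log_2\frac{2}{1+2\delta}}.$$
For small $\delta$, the fraction of decisions that can be published at no cost is thus about the share of the smallest group.

At $\delta=0$, the value $T_\lambda(0)\in[0,1/2]$ has binary entropy $(1-p/\lambda)_+$ bits. This is the distortion–rate function of a fair coin at rate $p/\lambda$. Its expansion as $p/\lambda\to0$ shows that the constant in Corollary 4.4 is sharp.

**Table 2.** Values of $T_1(\delta)$ from Theorem 4.5, for groups of equal size. The fair Bayes risk is zero throughout.

| Number of groups | $\delta=0$ | $\delta=0.05$ | $\delta=0.10$ |
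|---|---|---|---|
| 2 | 0.110 | 0.092 | 0.077 |
| 4 | 0.215 | 0.183 | 0.154 |
| 10 | 0.316 | 0.274 | 0.235 |

In this model, $T_1(\delta)>0$ for all $\delta<1/2$. Hence, under full disclosure, no method whose error tends to the fair Bayes risk is publicly fair at any level below $1/2$. This applies equally to pre-, in- and post-processing methods, under any retraining schedule.

### 4.5 Extensions

The lower bound persists with a private training set, and with a multiplicative relaxation of Definition 2.2.

**Proposition 4.6 (Robustness of the Lower Bound).**

1. If a publicly $\delta$-fair learner starts with $n_0$ additional private i.i.d. examples, then $\overline R_n\ge T_\lambda(\delta)-n_0/(2n)$.
2. Suppose that, for each $Q\in\mathcal P$, the law of a learner's first $n$ record entries is pointwise at most $e^{o(n)}$ times that of a fair oracle at level $\delta$. Then $\liminf_n\overline R_n\ge T_\lambda(\delta)$.

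## 5 An Optimal Learner via Monitoring and Random Switching

Suppose that a learner uses $f$, checks that its recent data still resemble $P$, and stops using $f$ otherwise. Let $f$ be unfair under $Q$. Under $Q$, passing the check is unlikely. But given a record that looks typical of $P$, the most likely explanation may still be that the learner was misled and is using $f$. Monitoring alone need not give public fairness.

Our learner supplies a more likely explanation. At a rare secret time, it switches for $s$ rounds to a backup $f'$, fitted on a sample that it has not used before. Under $Q$, the backup is fair with overwhelming probability. Relative to its probability under $P$, a typical stretch of $s$ record entries has probability about

- $e^{-sD(Q)}$ through a misled learner, and
- $e^{-s\lambda d(Pf\|Qf')}$ through the backup.

A strict version of (1) makes the second route exponentially more likely, which more than compensates for the rarity of the switch.

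### 5.1 Certified Classifiers

Fix nested finite partitions $\Pi_1,\Pi_2,\dots$ of the feature space that generate its Borel sets. In the aware setting, each bin contains a single value of $A$. For one such partition $\Pi$, let $J$ be the bin of $X$.

A *binned family* $Q=(Q_g)$ gives, for each cell, a law of $J$ supported on the bins compatible with that cell. The distance between two families is the largest distance between their components. Binned families form a compact set.

For a law $\nu$ of $(J,G,W,\widehat Y)$ and a classifier $f'$ that is constant on bins, define
$$D_\nu(Q)=\sum_g\nu(G=g)\,\mathrm{KL}(\nu_{J\mid G=g}\|Q_g),$$
$$d_\nu(Q,f')=\sum_g\nu(G=g,W=1)\,\mathrm{kl}\big(\nu(\widehat Y=1\mid G=g,W=1)\,\big\|\,Q_gf'\big).$$
Terms of weight zero are omitted. For a law $\mu$ of $(J,G)$, let $\mu\otimes f$ be obtained by drawing $\widehat Y\sim\mathrm{Bern}(f(J))$ and an independent $W\sim\mathrm{Bern}(\lambda)$. We write $P\otimes f$ when $\mu$ is the law of $(J,G)$ under $P$.

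**Definition 5.1 (Certificate).** A classifier $f:\Pi\to[\gamma,1-\gamma]$ is *$\gamma$-certified at $\mu$* if every binned family $\widehat Q$ has a *backup* $f':\Pi\to[\gamma,1-\gamma]$ such that, for all $Q$ within $\gamma$ of $\widehat Q$:

- **(C1)** $\mathrm{Dis}_Q(f')\le\delta-\gamma$.
- **(C2)** If $\mathrm{Dis}_Q(f)>\delta-\gamma$, then $D_\nu(Q)\ge d_\nu(Q,f')+\gamma$ for every $\nu$ within $\gamma$ of $\mu\otimes f$.

If $\gamma\le\min(\delta,1/2)$, the constant $1/2$ is always certified. The next lemma shows that certified classifiers can be nearly optimal.

**Lemma 5.2 (Existence of Certificates).** Let $\delta>0$, $P\in\mathcal P$ and $\varepsilon\in(0,1)$. There are $k_0$, $\gamma_0>0$ and a classifier $f^\circ$ with $R(f^\circ)\le T_\lambda(\delta)+\varepsilon$ such that the following holds. For all $k\ge k_0$ and $\gamma\le\gamma_0$, the classifier $f^\circ$ is $\gamma$-certified on $\Pi_k$ at every $\mu$ within $\gamma$ of the law of $(J,G)$ under $P$.

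### 5.2 The Algorithm

The learner runs in epochs, and each epoch uses only its own data and fresh randomness. An epoch has parameters $\Pi$, $\gamma$ and $s$. Put $m=s^2$, $N=s^3$ and $L=|\mathcal G||\Pi|$, and define
$$\varepsilon_1=|\mathcal G|2^{|\Pi|}e^{-2\gamma^3m},\qquad\varepsilon_2=(m+1)^Le^{-\gamma m},\qquad\varepsilon_3=\frac{2N}{\gamma}(s+1)^{2L}e^{-\gamma s}.$$
Given $\Pi$ and $\gamma$, choose $s$ so large that
$$(\varepsilon_1+\varepsilon_2)\gamma^{-s}+\varepsilon_3\le\gamma,\qquad(N+2)2^{4L}e^{-\gamma^2s/2}\le\gamma,\qquad 2/s\le\gamma.\tag{3}$$
This is possible because $\varepsilon_1$ and $\varepsilon_2$ decay exponentially in $s^2$. To *idle* means to use the constant $1/2$ until the epoch ends.

> **Algorithm 1: One epoch.**
>
> 1. Use the constant $1/2$ for $2m$ rounds. Let $S$ and $S'$ be the triples $(J,G,Y)$ from the first and second halves. If some cell occurs fewer than $\gamma m$ times in $S'$, idle.
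> 2. Let $\mu$ be the empirical law of $(J,G)$ in $S$. Using only $S$, choose $f$ that is $\gamma$-certified at $\mu$ and whose empirical risk is within $\gamma$ of the infimum over such classifiers.
> 3. Let $\widehat Q$ be the empirical binned family of $S'$. Choose a backup $f'$ for $\widehat Q$.
> 4. Secretly draw $\tau$, equal to each of $1,\dots,N$ with probability $\gamma/N$, and to $\infty$ otherwise.
> 5. Number the remaining rounds $t=1,\dots,N$. At the start of round $t$, apply the first rule that matches:
>    - *Check.* If $t>s$ and the empirical law of $(J,G,W,\widehat Y)$ in rounds $t-s,\dots,t-1$ is farther than $\gamma$ from $\mu\otimes f$, leave the loop and idle.
>    - *Switch.* If $t=\tau$, leave the loop, use $f'$ for $s$ rounds or until the epoch ends, and then idle.
>    - *Continue.* Use $f$.

The binned data take finitely many values, so the choices in steps 2 and 3 can be fixed in advance as functions of those data.

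Stage $k$ uses $\Pi_k$ and $\gamma_k=\delta/(k+1)$. Let $\ell_k$ be its epoch length. The full learner runs $k\ell_{k+1}$ epochs of stage $k$, for $k=1,2,\dots$.

**Theorem 5.3 (Fairness).** For $\delta\in(0,1]$, this learner is publicly $\delta$-fair.

**Theorem 5.4 (Accuracy).** For $\delta\in(0,1]$ and every $P\in\mathcal P$, this learner satisfies $\limsup_n\overline R_n\le T_\lambda(\delta)$.

The proof of Theorem 5.3 conditions on all cells and disclosure coins. Fairness therefore also holds for every fixed sequence of cells and disclosures. In particular, it is unaffected by drift in the cell proportions.

## 6 Summary and Discussion

We determined the optimal error of a learner that must be fair conditionally on its public record. The fair Bayes risk corresponds to one constraint in (1), the one with $Q=P$. For two-group demographic parity, the remaining constraints are redundant. For equalized odds, they can remove almost all predictive value.

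Like the zero-error capacity of a channel (Shannon, 1956), $T_\lambda(\delta)$ describes a guarantee that never fails. The lower bound uses records that are typical under $P$ and may be exponentially unlikely under $Q$. It does not apply to guarantees that may fail with a fixed probability, so it is consistent with the high-probability results in Table 1.

Two questions remain open. At $\delta=0$ we prove only the lower bound, since our learner needs slack in the disparity constraint. We also give no convergence rate and no efficient method for finding certificates.

# Appendix

## A Proofs

### A.1 Additional Lemmas

**Lemma A.1 (Empirical Laws).**

1. The empirical law of $n$ i.i.d. draws from a set of size $\ell$ is farther than $\varepsilon$ from the true law with probability at most $2^\ell e^{-2n\varepsilon^2}$.
2. Fix the cells of $n$ rounds, and draw their bins independently from a binned family $Q$. The empirical law $\nu$ satisfies $D_\nu(Q)\ge x$ with probability at most $(n+1)^Le^{-nx}$.
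3. A $\mathrm{Binomial}(n,v)$ variable equals $j$ with probability at least $(n+1)^{-1}e^{-n\,\mathrm{kl}(j/n\|v)}$.

*Proof.* Part 1 is Hoeffding's inequality with a union bound over subsets.

Parts 2 and 3 are the usual bounds on types (Cover and Thomas, 2006, Section 11.1). There are at most $(n+1)^L$ empirical laws of $(J,G)$, and each has probability at most $e^{-nD_\nu(Q)}$. The binomial probability equals $e^{-n\,\mathrm{kl}(j/n\|v)}$ times the probability that a $\mathrm{Binomial}(n,j/n)$ variable equals its mode $j$. ∎

**Lemma A.2 (Closure).** Let $f_1,f_2,\dots$ be classifiers. Suppose that for every $Q$ with $D(Q)<\infty$ there are $f_i'$, $\delta$-fair under $Q$, with $\limsup_i\lambda d(Pf_i\|Qf_i')\le D(Q)$. Then some $f\in\mathcal F_{\delta,\lambda}$ has $R(f)=\liminf_iR(f_i)$.

*Proof.* The classifiers form a weakly sequentially compact subset of $L^2$ of any finite measure. Pass to a subsequence along which $R(f_i)$ tends to the lower limit and $f_i\to f$ weakly in $L^2(P_X)$. The risk and the rates $P_gf_i$ are continuous affine functionals, so they converge to those of $f$.

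Given $Q$, pass to a further subsequence with $f_i'\to f'$ weakly in $L^2(\sum_gQ_g)$. The rates $Q_gf_i'$ converge. Hence $f'$ is $\delta$-fair under $Q$, and (1) follows from the lower semicontinuity of $\mathrm{kl}$. ∎

**Lemma A.3 (A Bernoulli Inequality).** For $z\in[0,1]$, $u\in[1/2,1]$ and $\delta\in[0,1/2]$,
$$\mathrm{kl}_+(z\|u+\delta)\le\mathrm{kl}_+(z\|\tfrac12+\delta)\,\log_2(1/u).$$

*Proof.* If $u+\delta\ge1$, the left side is zero. Otherwise, write $1/2+\delta=2^{-\rho}$ with $\rho\in(0,1]$.

The function $x\mapsto\mathrm{kl}_+(z\|e^{-x})$ vanishes at zero. Its derivative $(z-e^{-x})_+/(1-e^{-x})$ is non-decreasing, so the function is convex. Therefore
$$\mathrm{kl}_+(z\|u+\delta)\le\mathrm{kl}_+(z\|\tfrac12+\delta)\,\frac{\log(1/(u+\delta))}{\rho\log2}.$$
It remains to show that $u+\delta\ge u^\rho$. The function $u^\rho-u$ equals $\delta$ at $u=1/2$. On $[1/2,1]$, its derivative is at most $\rho2^{1-\rho}-1\le0$. ∎

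### A.2 Proofs of Results from Section 4

#### A.2.1 Proof of Theorem 4.1

Part 2 follows from part 1 and Theorems 5.3 and 5.4. We prove part 1.

Let $P(r)$ be the probability of the record $r$ under $P$. Sums over $r$ below range over records of lengths $0,\dots,n-1$ with $P(r)>0$. Define
$$\bar f=\frac1n\sum_rP(r)\,f_{P,r}.$$
Then $R(\bar f)=\overline R_n$, so it suffices to show that $\bar f\in\mathcal F_{\delta,\lambda}$.

Fix a family $(Q_g)$ with $D(Q)<\infty$. Complete it to $Q\in\mathcal P$ using the cell probabilities of $P$. For demographic parity, also use a fixed version of the conditional law of $Y$ given $(X,A)$ under $P$. Then $\mathrm{KL}(P\|Q)=D(Q)$.

The first $n$ record entries are obtained from the first $n$ individuals by a Markov kernel that does not depend on the distribution. Their laws under $P$ and $Q$ thus have relative entropy at most $nD(Q)$. In particular, each record in our sums has positive probability under $Q$.

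Given $r$, the next entry is blank with probability $1-\lambda$, and its cell has the same law under $P$ and $Q$. The chain rule gives
$$\sum_rP(r)\,\lambda\,d(Pf_{P,r}\|Qf_{Q,r})\le nD(Q).\tag{4}$$
Let $f'=n^{-1}\sum_rP(r)f_{Q,r}$, where the weights are again those of $P$. Every $f_{Q,r}$ is $\delta$-fair under $Q$, and hence so is $f'$. Joint convexity and (4) give $\lambda d(P\bar f\|Qf')\le D(Q)$. ∎

#### A.2.2 Proof of Proposition 4.2

Attainment follows from Lemma A.2, applied to a minimizing sequence. Monotonicity is immediate. For convexity, write the second condition in (1) as $d\le D(Q)/\lambda$, and mix two classifiers and their witnesses with the same weights. Taking $Q=P$ gives $T_\lambda(\delta)\ge T(\delta)$.

For the upper bound, let $\varepsilon=\delta^{-1}\sqrt{2\lambda\log2/p_*}$. It suffices to show that $T_\lambda(\delta)\le T(\delta)+\varepsilon/2$. If $\varepsilon\ge1$, use the constant $1/2$.

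Otherwise, let $f_0$ be $\delta$-fair under $P$, and put $f=(1-\varepsilon)f_0+\varepsilon/2$. Then $R(f)\le R(f_0)+\varepsilon/2$. If $f$ is $\delta$-fair under $Q$, it is its own witness by data processing. If it is not, some cell has $|Q_gf-P_gf|\ge\varepsilon\delta/2$. Pinsker's inequality then gives $D(Q)\ge p_*\varepsilon^2\delta^2/2=\lambda\log2$, so the constant $1/2$ is a witness. ∎

#### A.2.3 Proof of Proposition 4.3

Let $f$ be $\delta$-fair under $P$, with rates $q_a=P_af$, and fix $Q$. In the aware setting, the classifier equal to $q_a$ throughout group $a$ is a witness.

In the blind setting with two groups, let $u_a=Q_af$. If $|u_1-u_0|\le\delta$, then $f$ is a witness. Otherwise, assume by symmetry that $u_1-u_0>\delta$.

Mix $f$, with weight $\delta/(u_1-u_0)$, and a constant in $[u_0,u_1]$. Under $Q$, this gives any pair of rates $(v_0,v_1)$ with $v_0\in[u_0,u_1-\delta]$ and $v_1=v_0+\delta$. Choose $v_0$ as close to $q_0$ as possible, and call the resulting classifier $f'$.

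Then $v_0$ lies between $u_0$ and $q_0$. Also, either $v_1=u_1$, or $v_0\ge q_0$ and hence $q_1\le v_1\le u_1$. So $v_1$ lies between $u_1$ and $q_1$. Since $\mathrm{kl}(q\|v)$ decreases as $v$ moves toward $q$, we get $d(Pf\|Qf')\le d(Pf\|Qf)\le D(Q)$. ∎

#### A.2.4 Proof of Corollary 4.4

Define $Q^{(a)}$ by replacing both $P_{(a,0)}$ and $P_{(a,1)}$ with the law of $X$ given $A=a$, and leaving the other cells unchanged. Then $D(Q^{(a)})=p_aI_a$.

Let $f\in\mathcal F_{\delta,\lambda}$, and let $f'$ be its witness at $Q^{(a)}$. The two cells of group $a$ have a common acceptance rate $c$ under $f'$. By fairness, every rate of $f'$ is within $\delta$ of $c$. With cell probabilities $(p_g)$, its error is therefore at least
$$(1-c)P(Y=1)+c\,P(Y=0)-\delta.$$
The two laws of $(G,\widehat Y)$ have relative entropy $d(Pf\|Q^{(a)}f')\le p_aI_a/\lambda$. Pinsker's inequality, applied to the event $\{\widehat Y\ne Y\}$, gives the first claim.

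If $\delta=0$, all rates of $f'$ equal $c$. The second claim follows from $\sum_gp_g\,\mathrm{kl}(P_gf\|c)\ge I(\widehat Y;G)\ge I(\widehat Y;Y)$. ∎

#### A.2.5 Proof of Theorem 4.5

*Lower bound.* Let $f\in\mathcal F_{\delta,\lambda}$, and let $z_b$ be its accuracy in group $b$. Fairness under $P$ gives $|z_a-z_b|\le\delta$.

We have $D(Q^{(a)})=p_a\log2$. A witness at $Q^{(a)}$ has accuracy $z_a'=1/2$ in group $a$, and accuracy $z_b'\le1/2+\delta$ in each other group. Joint convexity over the two labels gives $d\ge\sum_bp_b\,\mathrm{kl}(z_b\|z_b')$, which implies (2). Replacing each $z_b$ by $\max(z_b,1/2)$ preserves the constraints and does not increase the objective.

*Upper bound.* Let $z$ be feasible, and let $f$ output the true label with probability $z_b$ in group $b$. Write $Y=\phi(X)$ under $P$. Fix $Q$, and let $u_{b,y}=Q_{(b,y)}(\phi(X)=y)$ be the accuracy of $\phi$ in cell $(b,y)$. Data processing gives
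$$D(Q)\ge\frac12\sum_{b,y}p_b\log(1/u_{b,y}).\tag{5}$$

We first modify $\phi$ within each group so that both accuracies are at least $1/2$, without decreasing their product. Suppose that $u_{b,0}<1/2$; the other case is symmetric. Follow $\phi$ with probability $1/(2-2u_{b,0})$, and output $0$ otherwise. The new accuracies are $1/2$ and $u_{b,1}/(2-2u_{b,0})$. Their product is at least $u_{b,0}u_{b,1}$, because $4u_{b,0}(1-u_{b,0})\le1$. If the second accuracy is below $1/2$, use a fair coin instead.

From now on, $u_{b,y}\ge1/2$ denotes the modified accuracy, and (5) still holds. Let $u_y=\min_bu_{b,y}$, and set
$$v_{b,y}=\min\{z_b,\ u_{b,y},\ u_y+\delta\}.$$
Since $1/2\le v_{b,y}\le u_{b,y}$, the pair $(v_{b,0},v_{b,1})$ lies in the triangle with vertices $(u_{b,0},u_{b,1})$, $(u_{b,0},1-u_{b,0})$ and $(1-u_{b,1},u_{b,1})$. The last two vertices are attained by constants. So some classifier $f'$ has accuracies $v_{b,y}$ under $Q$. It is $\delta$-fair, because $v_{b,y}$ exceeds each of the three terms defining $v_{b',y}$ by at most $\delta$.

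Fix $y$, and let $a$ attain $u_y$. Lemma A.3 with $\delta=0$ gives, for all $b$,
$$\mathrm{kl}_+(z_b\|u_{b,y})\le\mathrm{kl}(z_b\|\tfrac12)\log_2(1/u_{b,y})\le\log(1/u_{b,y}).$$
In particular, $\mathrm{kl}(z_a\|v_{a,y})\le\mathrm{kl}(z_a\|\tfrac12)\log_2(1/u_y)$. For $b\ne a$, a second use of Lemma A.3 gives
$$\mathrm{kl}(z_b\|v_{b,y})\le\mathrm{kl}_+(z_b\|u_y+\delta)+\mathrm{kl}_+(z_b\|u_{b,y})\le\mathrm{kl}_+(z_b\|\tfrac12+\delta)\log_2(1/u_y)+\log(1/u_{b,y}).$$
Sum these bounds with weights $\lambda p_b$. By (2) and $\lambda\le1$,
$$\lambda\sum_bp_b\,\mathrm{kl}(z_b\|v_{b,y})\le\sum_bp_b\log(1/u_{b,y}).$$
Averaging over $y$ and using (5) shows that $f'$ is a witness. ∎

#### A.2.6 Proof of Proposition 4.6

For part 1, the right side of (4) becomes $(n+n_0)D(Q)$. Let $\kappa=n/(n+n_0)$. By joint convexity, $\kappa\bar f+(1-\kappa)/2$ has the witness $\kappa f'+(1-\kappa)/2$. Hence
$$T_\lambda(\delta)\le\kappa\overline R_n+(1-\kappa)/2\le\overline R_n+n_0/(2n).$$

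For part 2, fix $Q$ as in the proof of Theorem 4.1. The relative entropy of the learner's record under $P$ with respect to the oracle's record under $Q$ is at most $nD(Q)+o(n)$. Repeat that proof with the oracle's classifiers in place of $f_{Q,r}$. This gives classifiers $f_n'$, $\delta$-fair under $Q$, with $\lambda d(P\bar f_n\|Qf_n')\le D(Q)+o(1)$. Now apply Lemma A.2. ∎

### A.3 Proofs of Results from Section 5

#### A.3.1 Proof of Lemma 5.2

*Step 1: shrinking.* Let $f_0$ attain $T_\lambda(\delta)$, and put $f_1=(1-\varepsilon)f_0+\varepsilon/2$. Shrink its witnesses in the same way. By joint convexity, every $Q$ has a classifier $f'$ with values in $[\varepsilon/2,1-\varepsilon/2]$ such that
$$\mathrm{Dis}_Q(f')\le(1-\varepsilon)\delta,\qquad\lambda d(Pf_1\|Qf')\le(1-\varepsilon)D(Q).\tag{6}$$

*Step 2: binning.* For each bin $j$ of $\Pi_k$, let $\rho_j$ be the law of $X$ given $J=j$ under $P$. If the bin is null, let $\rho_j$ be any law on it. Lift a binned family $Q$ to $\widetilde Q_g=\sum_jQ_g(j)\rho_j$. By the chain rule,
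$$D(\widetilde Q)=D_k(Q)+I(X;G\mid J),\qquad D_k(Q):=\sum_gp_g\,\mathrm{KL}(P_{J\mid G=g}\|Q_g).$$
The term $I(X;G\mid J)$ is the difference between the conditional entropies of $G$ given $J$ and given $X$. It tends to zero as $k\to\infty$, by martingale convergence.

Apply (6) at $\widetilde Q$, and replace $f'$ on each bin by its average under $\rho_j$. Its rates under $\widetilde Q$ do not change. Let $f^\circ$ be the same bin average of $f_1$. As $k\to\infty$, we have $f^\circ\to f_1$ in $L^1(P_X)$, so its risk and rates converge. Since $\mathrm{kl}$ is Lipschitz on $[\varepsilon/2,1-\varepsilon/2]^2$,
$$\lambda d(Pf^\circ\|Qf')\le(1-\varepsilon)D_k(Q)+\iota_k,\tag{7}$$
where $\iota_k\to0$ does not depend on $Q$. Fix $k=k_0$ so large that
$$R(f^\circ)\le T_\lambda(\delta)+\varepsilon,\qquad\mathrm{Dis}_P(f^\circ)\le(1-\varepsilon/2)\delta,\qquad\iota_k<p_*\varepsilon^3\delta^2/8.$$

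Suppose that $\mathrm{Dis}_Q(f^\circ)\ge\delta$. Then some rate of $f^\circ$ differs by at least $\varepsilon\delta/4$ between $P$ and $Q$. By Pinsker's inequality, $D_k(Q)\ge p_*\varepsilon^2\delta^2/8$. The left side of (7) is finite, so it is strictly smaller than $D_k(Q)$.

Put $\nu_0=P\otimes f^\circ$. Then $D_{\nu_0}(Q)=D_k(Q)$ and $d_{\nu_0}(Q,f')=\lambda d(Pf^\circ\|Qf')$. We have shown that every binned family $Q$ has an $f'$ with $\mathrm{Dis}_Q(f')<\delta$, and with
$$\mathrm{Dis}_Q(f^\circ)<\delta\qquad\text{or}\qquad D_{\nu_0}(Q)-d_{\nu_0}(Q,f')>0.\tag{8}$$

*Step 3: a uniform margin.* Disparities are continuous in $Q$. For fixed $f'$ with values in $(0,1)$, the difference $D_\nu(Q)-d_\nu(Q,f')$ is lower semicontinuous in $(\nu,Q)$.

So each $Q$ has a radius $\theta(Q)>0$ with the following property. For all families within $2\theta(Q)$ of $Q$ and all $\nu$ within $\theta(Q)$ of $\nu_0$, the same $f'$ has disparity at most $\delta-\theta(Q)$, and the same alternative in (8) holds with margin $\theta(Q)$.

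Finitely many of the open balls of radius $\theta(Q)$ cover the binned families. Let $2\gamma_0$ be the minimum of their radii and $\varepsilon/2$. Assign to each $\widehat Q$ the classifier $f'$ of a ball that contains it. This shows that $f^\circ$ is $2\gamma_0$-certified on $\Pi_{k_0}$ at the law of $(J,G)$ under $P$.

*Step 4: refinement.* Let $k\ge k_0$, $\gamma\le\gamma_0$ and $\mu$ be as in the statement. Given $\widehat Q$ on $\Pi_k$, use the backup of its coarsening to $\Pi_{k_0}$. Coarsening does not increase distances or $D_\nu(Q)$. It leaves $d_\nu(Q,f')$ and the rates of $f^\circ$ and $f'$ unchanged. Any $\nu$ within $\gamma$ of $\mu\otimes f^\circ$ is within $2\gamma_0$ of $P\otimes f^\circ$. Hence (C1) and (C2) follow from Step 3. ∎

#### A.3.2 Proof of Theorem 5.3

Fix $Q\in\mathcal P$, and write $Q$ also for its binned family. Epochs are independent, so we consider a single epoch. The decisions in step 1 are fair coins that the learner never uses. They have zero disparity and can be dropped from the conditioning.

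Fix a round $t\in\{1,\dots,N\}$ of step 5. Condition on the cells and disclosure coins of all earlier rounds of the epoch, and write $\mathbb P$ for the resulting law. Under $\mathbb P$, the individuals are independent, and their bins have laws $Q_{G_i}$. We may assume that the count condition in step 1 is met, since otherwise the learner idles.

Fix values for the disclosed decisions before round $t$. Let $M_j$ be the event that the disclosed decisions in rounds $1,\dots,j$ take these values. For $j\le0$, it is the sure event. Every classifier in use has values in $[\gamma,1-\gamma]$, so
$$\mathbb P(M_{t-1})\ge\gamma^s\,\mathbb P(M_{t-s-1}).\tag{9}$$

Call a classifier *bad* if its disparity under $Q$ exceeds $\delta-\gamma$. We will show that
$$\mathbb P(h_t\text{ is bad}\mid M_{t-1})\le\gamma.\tag{10}$$
Averaging over the undisclosed cells then gives the same bound conditionally on the record $r$. By convexity,
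$$\mathrm{Dis}_Q(f_{Q,r})\le\mathbb E_Q[\mathrm{Dis}_Q(h_t)\mid r]\le(\delta-\gamma)+\gamma=\delta,$$
which proves the theorem.

Let $E$ be the event that $\widehat Q$ is farther than $\gamma$ from $Q$. It depends only on $S'$. By Lemma A.1(1) and (3), $\mathbb P(E)\le\varepsilon_1\le1/2$. The constant $1/2$ is not bad, so there are three ways for $h_t$ to be bad.

**Case 1: the learner is using the backup, and $f'$ is bad.** By (C1), the event $E$ holds. Also $\tau>t-s$. The event $\{\tau>t-s\}\cap M_{t-s-1}$ is independent of $S'$, because no decision before round $\tau$ uses the bins in $S'$. Thus this case and $M_{t-1}$ occur together with probability at most $\varepsilon_1\mathbb P(M_{t-s-1})$. By (9), the case contributes at most $\varepsilon_1\gamma^{-s}$ to (10).

**Case 2: the learner is still in the loop, $f$ is bad, and $t\le s$.** Apply (C2) with $Q$ in the role of $\widehat Q$ and with $\nu=\mu\otimes f$. Since $d_\nu\ge0$, we obtain $D_{\mu\otimes f}(Q)\ge\gamma$. This quantity depends only on the empirical law $\mu$. By Lemma A.1(2), the case has probability at most $\varepsilon_2$. By (9), it contributes at most $\varepsilon_2\gamma^{-s}$.

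**Case 3: the learner is still in the loop, $f$ is bad, and $t>s$.** Condition on a value of $S$ for which $f$ is bad. Call rounds $t-s,\dots,t-1$ the *window*. Let $F$ be the event that $M_{t-s-1}$ holds, $\tau\ge t-s$, and all checks up to and including the one at the start of round $t-s$ are passed.

Given $S$, the pair consisting of $F$ and $\tau$ is independent of $S'$ and of the individuals and prediction randomness in the window. On $\{\tau\ge t-s\}$, the earlier rounds do not depend on the value of $\tau$. Therefore
$$\mathbb P(F,\ \tau=t-s\mid S)\ge\frac\gamma N\,\mathbb P(F\mid S).\tag{11}$$

Suppose that $f$ were applied throughout the window. Let $\pi$ be the probability that the disclosed decisions would take the fixed values, and that the empirical law of the window would be within $\gamma$ of $\mu\otimes f$. Then
$$\mathbb P(\text{Case 3},\ M_{t-1}\mid S)\le\mathbb P(F\mid S)\,\pi.\tag{12}$$
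We may assume that $\pi>0$.

In the window, let $n_g$ be the number of disclosed rounds in cell $g$, and let $j_g$ be the number of these whose fixed decision is positive. Put $B=\prod_g\binom{n_g}{j_g}$. Let $\mathcal N$ be the finite set of empirical laws of the window that agree with the fixed cells and coins, have these counts, and are within $\gamma$ of $\mu\otimes f$. Let $D_*=\min_{\nu\in\mathcal N}D_\nu(Q)$.

Permuting the disclosed rounds within a cell preserves both the distribution of the window and its empirical law. So $B\pi$ is the probability that the empirical law lies in $\mathcal N$. Lemma A.1(2) gives
$$B\pi\le(s+1)^Le^{-sD_*}.\tag{13}$$

Now fix a value of $S'$ outside $E$. Let $\pi'$ be the probability that the disclosed decisions take the fixed values when $f'$ is applied throughout the window. All $\nu\in\mathcal N$ share the value
$$d_*:=d_\nu(Q,f')=\sum_g\frac{n_g}{s}\,\mathrm{kl}(j_g/n_g\|Q_gf').$$
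The number $B\pi'$ is a product of binomial probabilities. By Lemma A.1(3), it is at least $(s+1)^{-L}e^{-sd_*}$. Since $f$ is bad and $Q$ is within $\gamma$ of $\widehat Q$, condition (C2) gives $D_*\ge d_*+\gamma$. Together with (13), this yields
$$\pi'\ge\pi\,(s+1)^{-2L}e^{\gamma s}.$$

On $F\cap\{\tau=t-s\}$, the learner does apply $f'$ throughout the window. Using (11) and $\mathbb P(E)\le1/2$, we get
$$\mathbb P(M_{t-1}\mid S)\ge\mathbb P(F\mid S)\cdot\frac{\gamma}{2N}\cdot\pi\,(s+1)^{-2L}e^{\gamma s}=\frac{\mathbb P(F\mid S)\,\pi}{\varepsilon_3}.$$
By (12), it follows that $\mathbb P(\text{Case 3},M_{t-1}\mid S)\le\varepsilon_3\,\mathbb P(M_{t-1}\mid S)$. This inequality is trivial when $f$ is not bad. Averaging over $S$ shows that Case 3 contributes at most $\varepsilon_3$.

The three contributions sum to at most $\gamma$ by (3). This proves (10). ∎

#### A.3.3 Proof of Theorem 5.4

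Fix $P$ and $\varepsilon$, and take $f^\circ$, $k_0$ and $\gamma_0$ from Lemma 5.2. Consider an epoch of a stage $k\ge k_0$ with $\gamma=\gamma_k\le\min(\gamma_0,p_*/2)$. Couple it with a run that uses $f$ in all $N$ rounds of step 5, with the same individuals, coins and prediction randomness. Consider the following events:

- The empirical laws of $S$ and $S'$ are within $\gamma/2$ of the true law of $(J,G,Y)$.
- In the coupled run, every window of $s$ rounds has empirical law within $\gamma/2$ of $P\otimes f$.
- The switching time is $\tau=\infty$.

Given $S$, the rounds of the coupled run are i.i.d. By Lemma A.1(1) and (3), all three events hold with probability at least $1-2\gamma$.

Suppose that they hold. Each cell occurs at least $(p_*-\gamma/2)m\ge\gamma m$ times in $S'$. Every window is within $\gamma$ of $\mu\otimes f$. Hence the learner uses $f$ in all $N$ rounds. The classifier $f^\circ$ is certified at $\mu$, and empirical risks on $S$ are within $\gamma/2$ of the true risks. Thus $R(f)\le R(f^\circ)+2\gamma$.

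The error probability in round $t$ is $\mathbb E\,R(h_t)$. In step 5, it is therefore at most $R(f^\circ)+4\gamma$. Step 1 takes at most a fraction $2/s\le\gamma$ of the epoch. So the average error of the epoch is at most $T_\lambda(\delta)+\varepsilon+5\gamma_k$.

During stage $k+1$, at least $k\ell_{k+1}$ rounds have already elapsed. An unfinished epoch is thus a vanishing fraction of the horizon. Since $\gamma_k\to0$, we obtain $\limsup_n\overline R_n\le T_\lambda(\delta)+\varepsilon$. The learner does not depend on $\varepsilon$, so letting $\varepsilon\to0$ completes the proof. ∎
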